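# A Short Proof of the Error Bound for Bisection Grover's Search

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Bisection Grover's search (BGS), due to Ma, Chen, Lu, and Zhong, looks for the unique best of $D$ candidate models. It stops when a quantum count with $T$ qubits falls to a tolerance $\delta<1/\sqrt D$ or below. For ideal circuits and a starting model in the better half of the candidates, their main theorem bounds the error probability by a constant multiple of $\log D/\{2^T(1/\sqrt D-\delta)\}$. In this article, we prove that theorem with one telescoping sum and a one-line induction. When $k$ models beat the current one, the chance of stopping too early and the chance of jumping to the best model both carry a factor $1/k$, so the two can be compared directly. The argument needs no general accuracy lemma for quantum counting and no estimate of the number of iterations. It also removes the factor $\log D$ and the lower bound on $T$, and gives the explicit constant 2.

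**KEYWORDS:** Best subset selection; Error bound; Grover's algorithm; Minimum finding; Quantum counting

## 1. Introduction

Choosing the best subset of $p$ predictors means minimizing a criterion, such as BIC, over $D=2^p$ candidates. Ma et al. (2025) designed BGS for this task and used it to select protein markers in CITE-seq data. Their main guarantee, Theorem 3.1 of that paper, is

$$
\mathbb P(\text{BGS returns a wrong subset})\lesssim\frac{\log D}{2^T(1/\sqrt D-\delta)}. \tag{1}
$$

It assumes that the best subset is unique, that at least one but fewer than half of the subsets beat the starting one, that $\delta<1/\sqrt D$, and that $T=\Omega\big(\log\frac{\log D}{1/\sqrt D-\delta}\big)$. In this article, we give a short proof of (1), starting from the definition of the algorithm.

**Brief context and background.** BGS keeps a benchmark subset and uses Grover's search (Grover 1996; Boyer et al. 1998) to replace it by a better one. Quantum counting (Brassard, Høyer, and Tapp 1998; Brassard et al. 2002) estimates how many better subsets remain. A replacement never makes the benchmark worse, so an error occurs only when a count ends the search too early.

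**Earlier analyses.** Descent through uniformly chosen improvements is due to Dürr and Høyer (1996). They showed by induction that, for distinct values, the $r$th best item is visited with probability $1/r$. Zhong et al. (2021) used a related descent for subset selection. The closest argument to ours is that of Furrow (2006, sec. 3.2), who treats a minimum-finding algorithm with a different stopping test. He multiplies the visiting probabilities by failure probabilities that decay with the rank, and sums over ranks with no logarithmic loss. The idea of exploiting such decay is therefore already in his work.

For BGS itself, the only earlier proof we know of is that of Ma et al. (2025). They first establish a general tail bound for quantum counting, their Lemma 2.1, and state (1) under its hypotheses. Both proofs are in their supplement, which we have not seen. We use none of their lemmas.

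Our contribution is to reduce the theorem to a comparison within a single round. Suppose that $k$ subsets beat the benchmark. We show that BGS stops there with probability at most $\eta/k$, where $\eta$ does not depend on $k$. If it continues, it lands on the best subset with probability $1/k$. The error probability is then at most $\eta$ by induction, because

$$
\frac{\eta}{k}+\Big(1-\frac1k\Big)\eta=\eta .
$$

No visiting probabilities, iteration count, or union bound over rounds is needed. The estimate $\eta/k$ adapts the usual inverse-square summation for phase estimation (Nielsen and Chuang 2010, sec. 5.2.1). We sum only over the outcomes that stop the algorithm, and we work with sines rather than angles, which makes $1/k$ factor out.

## 2. Methods

### 2.1. Overview

This section recalls BGS and the standard output laws of its two subroutines. As in the original analysis, all circuits are ideal.

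The subsets are encoded by an orthonormal basis $\mathcal B=\{|b_0\rangle,\dots,|b_{D-1}\rangle\}$. A loss $g:\mathcal B\to\mathbb R$ has a unique minimizer $|b^\star\rangle$; other ties are allowed. For a benchmark $|b_w\rangle$, call a state *better* if its loss is strictly smaller. The *rank* $k$ of the benchmark is the number of better states, and its angle $\theta\in[0,\pi/2)$ is defined by

$$
\sin\theta=\sqrt{k/D}.
$$

Ma et al. (2025) write $D_w$ and $\theta_w$ for these quantities. Only $|b^\star\rangle$ has rank zero, and a better state always has a smaller rank.

### 2.2. Grover's Operations

Let $|\psi_0\rangle$ be the uniform superposition of $\mathcal B$. Let $F_w$ change the sign of the better states, and put $\mathbf G=(2|\psi_0\rangle\langle\psi_0|-I)F_w$.

For $k\ge1$, let $|\phi\rangle$ and $|\zeta\rangle$ be the uniform superpositions of the better states and of the remaining states. Then $|\psi_0\rangle=\sin\theta\,|\phi\rangle+\cos\theta\,|\zeta\rangle$. On the plane they span, $\mathbf G$ is a product of reflections in two lines at angle $\theta$, and hence a rotation by $2\theta$. Thus

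$$
\mathbf G^\tau|\psi_0\rangle=\sin\big((2\tau+1)\theta\big)|\phi\rangle+\cos\big((2\tau+1)\theta\big)|\zeta\rangle. \tag{2}
$$

In particular, for every $\tau$, a measurement gives all $k$ better states the same probability.

### 2.3. Quantum Counting

Put $M=2^T$. Quantum counting prepares $M^{-1/2}\sum_{m=0}^{M-1}|m\rangle\otimes\mathbf G^m|\psi_0\rangle$, applies the inverse Fourier transform to the first register, and measures that register. An outcome $y\in\{0,\dots,M-1\}$ gives the estimate $\hat\theta=\pi y/M$. We call these $M$ values *grid angles*. For a grid angle $\alpha$,

$$
\mathbb P(\hat\theta=\alpha)=\Big\|\frac1M\sum_{m=0}^{M-1}e^{-2im\alpha}\,\mathbf G^m|\psi_0\rangle\Big\|^2 .
$$

If $k=0$, then $\mathbf G$ fixes $|\psi_0\rangle$, and $\hat\theta=0$ with certainty. If $k\ge1$, the rotation has orthonormal eigenvectors $(|\zeta\rangle\mp i|\phi\rangle)/\sqrt2$ with eigenvalues $e^{\pm2i\theta}$. Each has squared overlap $1/2$ with $|\psi_0\rangle$. Summing the geometric series gives the law of Brassard et al. (2002),

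$$
\mathbb P(\hat\theta=\alpha)=\frac{K(\theta-\alpha)+K(\theta+\alpha)}2,
\qquad K(t)=\frac{\sin^2(Mt)}{M^2\sin^2t}, \tag{3}
$$

where $K(t)=1$ if $\sin t=0$.

### 2.4. BGS Algorithm

Write $[\cdot]$ for the nearest integer.

> **Algorithm 1** (Ma et al. 2025). The inputs are an initial benchmark and a tolerance $\delta\ge0$. Each *round* has three steps.
>
> 1. **Count.** Obtain $\hat\theta$ for the current benchmark.
> 2. **Test.** If $\sin\hat\theta\le\delta$, stop and return the benchmark. This step is skipped in the first round.
> 3. **Improve.** Put $\hat k=[D\sin^2\hat\theta]$ and $\hat\tau=\big[\pi/\big(4\arcsin\sqrt{\hat k/D}\big)-1/2\big]$. Measure fresh copies of $\mathbf G^{\hat\tau}|\psi_0\rangle$ until a better state appears, and make it the benchmark.

*Remark.* The published formula leaves $\hat\tau$ undefined when $\hat k=0$. We then use the value for $\hat k=1$, but Theorem 3.1 below holds for any finite choice. One could instead stop whenever $\hat k=0$. The proof then applies with $\max\{\delta,1/\sqrt{2D}\}$ in place of $\delta$, which enlarges the bound by a factor less than 4.

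## 3. Theoretical Analysis

We state the error bound first and then two complements, on its sharpness and on running time. The theorem is proved in Section A of the supplementary material below. The complements play no part in that proof and are proved in Section B.

**Theorem 3.1 (Error probability).** *Suppose that $g$ has a unique minimizer and that the initial benchmark has $\theta\in(0,\pi/4)$. For every $T\ge1$ and $0\le\delta<1/\sqrt D$, Algorithm 1 stops almost surely, and its output $|b_w\rangle$ satisfies*

$$
\mathbb P\big(|b_w\rangle\ne|b^\star\rangle\big)\le\frac{2}{2^T(1/\sqrt D-\delta)}. \tag{4}
$$

*Remark.* The hypothesis on $\theta$ forces $D\ge4$, so $\log D>1$ and (4) implies (1) throughout its range. By conditioning, (4) also holds for a random initial benchmark that satisfies the hypothesis.

Substitution in (4) sharpens Corollary 3.2 of Ma et al. (2025).

**Corollary 3.2.** *Under the conditions of Theorem 3.1, if $\delta\le(1-c)/\sqrt D$ with $0<c<1$, the error probability is at most $2\sqrt D/(c2^T)$. For $\delta=1/(2\sqrt D)$, it is at most $\varepsilon$ whenever $T\ge\log_2(4\sqrt D/\varepsilon)$.*

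At the tolerance $1/(2\sqrt D)$ recommended by those authors, the rate in (4) is attained.

**Proposition 3.3 (Sharpness).** *Let $D\ge8$ and $\delta=1/(2\sqrt D)$. Suppose that the losses are distinct and the initial rank is 2. For infinitely many $T$, the error probability is at least $1/(32\pi)$ times the right side of (4).*

A separate result of Ma et al. (2025), their Theorem 3.3, states an expected running time of $O(\sqrt D\log^3D)$, counting $O(\log D)$ per Grover operation. For Algorithm 1 as printed, this cannot hold uniformly over the initial benchmark, because step 3 keeps reusing a poor $\hat\tau$. The randomized retries of Boyer et al. (1998) remove the difficulty.

**Proposition 3.4 (Cost).** *Assume the conditions of Theorem 3.1.*

*(a) Let the losses be distinct and $2^T=\Theta(\sqrt D\log D)$. For large $D$, there is an initial benchmark with $\theta\in(0,\pi/4)$ from which Algorithm 1 uses $\Omega(D^{3/2}/\log D)$ Grover operations in expectation.*

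*(b) Modify step 3 so that every attempt after the first uses a fresh uniform $\tau\in\{0,\dots,\lceil\sqrt D\rceil-1\}$. Then (4) still holds, and the expected number of Grover operations is $O((2^T+\sqrt D)\log D)$.*

*Remark.* For $2^T=\Theta(\sqrt D\log D)$, part (b) gives the modified algorithm the stated running time. It uses $p+T=O(\log D)$ qubits apart from the workspace of $F_w$. Part (a) makes no claim about the average over a random initial benchmark.

## 4. Conclusion

The error bound for BGS follows from comparing two events in the same round: stopping too early and moving to the best subset. Both carry the factor $1/k$, so the length of the run never enters. The comparison uses only the symmetry of Grover's search among the better states, and it is therefore unaffected by the rule for choosing the number of rotations.

## Supplementary Material

### A. Proof of Theorem 3.1

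Put $x=M(1/\sqrt D-\delta)$. The bound (4) is trivial for $x\le2$, so in Steps 1 and 2 we assume $x>2$. Set $\eta=1/(x-1)$, and note that $\eta\le2/x$.

**Step 1. A round at rank $k\ge1$ stops with probability at most $\eta/k$.**

Let $\alpha$ be a grid angle with $s=\sin\alpha\le\delta$. The inequality $|\sin(u+v)|\le|\sin u|+|\sin v|$ gives

$$
|\sin(\theta\pm\alpha)|\ge\sqrt{k/D}-s\ge\sqrt k\,\big(1/\sqrt D-s\big).
$$

By (3), the outcome $\alpha$ has probability at most $1/\{kM^2(1/\sqrt D-s)^2\}$.

List the distinct values of $s$ as $\delta\ge s_0>s_1>\cdots$. Each comes from at most two grid angles. They are the sines of consecutive grid angles in $[0,\pi/4]$, where the sine has slope at least $1/\sqrt2>2/\pi$. Successive values thus differ by at least $2/M$, and $M(1/\sqrt D-s_j)\ge x+2j$. Hence

$$
\mathbb P(\sin\hat\theta\le\delta)
\le\frac1k\sum_{j\ge0}\frac{2}{(x+2j)^2}
\le\frac1k\sum_{j\ge0}\Big(\frac1{x+2j-1}-\frac1{x+2j+1}\Big)
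=\frac\eta k .
$$

**Step 2. From the start of any round, the probability of a wrong output is at most $\eta$.**

We use strong induction on the rank $k$. At rank zero the count returns $\hat\theta=0$, and the output is correct. At rank $k\ge1$, the round stops with probability at most $\eta/k$. If it produces a new benchmark instead, that benchmark is uniform on the $k$ better states by (2). One of these is $|b^\star\rangle$, from which no error occurs. The induction hypothesis applies to the other $k-1$. The error probability is therefore at most

$$
\frac\eta k+\frac{k-1}{k}\,\eta=\eta .
$$

This proves the error bound.

**Termination.** The rank falls with each improvement, so it suffices to check that the success probability $\sin^2((2\tau+1)\theta)$ in (2) is nonzero for $0<\theta<\pi/4$. We use the standard argument for Niven's theorem (Niven 1956). If this probability vanished, $e^{2i\theta}$ would be a root of unity. Then $2\cos2\theta=2-4k/D$ would be a rational algebraic integer in $(0,2)$, and so equal to 1. This forces $\theta=\pi/6$, but no odd multiple of $\pi/6$ is a multiple of $\pi$. ∎

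### B. Proofs of the Complements

**Proof of Proposition 3.3.** Here $x=M/(2\sqrt D)$. The first round moves to rank 1 with probability $1/2$. Let $\theta=\arcsin(1/\sqrt D)$ be the angle at that rank.

The set of stopping angles is invariant under $\alpha\mapsto-\alpha$ modulo $\pi$. By (3), the stopping probability is thus the sum of $K(\theta-\alpha)$ over this set. The set contains all grid angles in $[0,\delta]$, of which there are at least $M\delta/\pi$. Each of them satisfies $0<\sin(\theta-\alpha)\le1/\sqrt D$ and $\sin^2(M(\theta-\alpha))=\sin^2(M\theta)$. The error probability is consequently at least

$$
\frac12\cdot\frac{M\delta}{\pi}\cdot\frac{D\sin^2(M\theta)}{M^2}=\frac{\sin^2(2^T\theta)}{8\pi x}.
$$

Since $2\cos2\theta=2-4/D$ is rational but not an integer, $\theta/\pi$ is irrational. The distance from $2^T\theta/\pi$ to the nearest integer is therefore positive. While it is below $1/4$, it doubles each time $T$ increases by one. So it is at least $1/4$ for infinitely many $T$. For these $T$ we have $\sin^2(2^T\theta)\ge1/2$, and the error probability is at least $1/(16\pi x)$. ∎

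**Proof of Proposition 3.4.** (a) Start at rank $k=[D\sin^2(\pi/5)]$, so that $\theta=\pi/5+O(1/D)$. Since $M=o(D)$ and $5\nmid M$, we have $\sin^2(M\theta)\ge\sin^2(\pi/5)-o(1)\ge1/4$ for large $D$. By (3), every grid angle then has probability at least $1/(4M^2)$.

It follows that $\hat\theta\in[\pi/11,\pi/9]$ with probability $\Omega(1/M)$. On this event, the number rounded to obtain $\hat\tau$ lies within $O(1/D)$ of $[7/4,9/4]$, so $\hat\tau=2$. Each attempt then succeeds with probability $\sin^2(5\theta)=O(D^{-2})$. The expected cost of the first round is therefore $\Omega(D^2/M)=\Omega(D^{3/2}/\log D)$.

(b) Section A does not depend on the values of $\tau$, so (4) holds. Let $m=\lceil\sqrt D\rceil$. At every positive rank visited, $\sin2\theta\ge\sin\theta\ge1/m$. As in Lemma 2 of Boyer et al. (1998), each retry succeeds with probability

$$
\frac1m\sum_{\tau=0}^{m-1}\sin^2\big((2\tau+1)\theta\big)=\frac12-\frac{\sin(4m\theta)}{4m\sin2\theta}\ge\frac14 .
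$$

A count uses $M-1$ controlled Grover operations, and $\hat\tau\le\pi\sqrt D/4$. Given the past, each round thus has expected cost $O(M+\sqrt D)$.

Let $H_k=\sum_{j=1}^k1/j$, with $H_0=0$. As in Dürr and Høyer (1996), the expected number of rounds from rank $k$ is at most $1+H_k$. This is clear for $k=0$. For $k\ge1$, the better states, listed by increasing loss, have ranks at most $0,1,\dots,k-1$. Induction then gives the bound

$$
1+\frac1k\sum_{j=0}^{k-1}(1+H_j)=1+H_k=O(\log D).
$$

Multiplying by the bound on the cost of a round completes the proof. ∎
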